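# Iterative Reward Learning from Best-of-$N$ Preference Data: Rounds, Candidates, and Minimax Win Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ preference data is often collected in rounds, with the sampling distribution updated between rounds. We determine how good a policy this process can produce. Suppose the latent reward lies in a class whose pairwise comparisons have VC dimension $d$, that $n$ labels are collected in $T$ rounds, and let $\varepsilon=d/n$. Up to logarithmic factors, the minimax probability that the learned policy loses to the base model is

$$
\varepsilon+\frac{\varepsilon^{1/2}}{N^{1/2}},\qquad \varepsilon+\frac{\varepsilon^{2/3}}{N},\qquad \varepsilon+\frac{\varepsilon^{6/7}}{N^{9/7}},\qquad \varepsilon
$$

for $T=1$, $T=2$, $T=3$ and $T\ge4$, respectively. With pairwise labels, four rounds are therefore as good as unlimited interaction, and three are not. Larger candidate sets substitute for rounds: one, two or three rounds suffice when $N$ reaches about $n/d$, $(n/d)^{1/3}$ or $(n/d)^{1/9}$. The upper bounds need no coverage, margin or connectivity assumption. They come from a single rule for reshaping the base distribution, which works with any reward model that fits the labels. The lower bounds hold even if the learner chooses its prompts and receives full rankings.

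## 1 Introduction

A common way to build preference data for a language model is to generate $N$ responses to a prompt and ask an annotator for the best one. A reward model is fitted to the labels and used to improve the policy. Many pipelines then repeat these steps with responses from the improved policy (Bai et al., 2022; Touvron et al., 2023). Such a pipeline spends three resources: labels, candidates per label, and rounds of annotation.

Pukdee et al. (2026b) studied one round of this process at the reward-learning stage. They identified $N$ and the base distribution as design choices and described a tradeoff between margin and connectivity. They left open how these choices affect the downstream policy and iterative training. Reward accuracy alone does not settle this, because an optimized policy concentrates on rare responses that the data has barely tested (Gao et al., 2023). We address two questions.

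1. With $n$ Best-of-$N$ labels collected in $T$ rounds, what win rate can a learner guarantee?
2. Which sampling distributions and which values of $N$ attain it?

We answer both for every $N$ and $T$, up to logarithmic factors. In the table, regret is the probability of losing to a response from the base model, and $\varepsilon=d/n$.

| Rounds $T$ | Minimax regret | $N$ needed for regret $\varepsilon$ | Labels for regret $\gamma$ when $N=2$ |
|---|---|---|---|
| $1$ | $\varepsilon+\varepsilon^{1/2}N^{-1/2}$ | $\varepsilon^{-1}$ | $d\gamma^{-2}$ |
| $2$ | $\varepsilon+\varepsilon^{2/3}N^{-1}$ | $\varepsilon^{-1/3}$ | $d\gamma^{-3/2}$ |
| $3$ | $\varepsilon+\varepsilon^{6/7}N^{-9/7}$ | $\varepsilon^{-1/9}$ | $d\gamma^{-7/6}$ |
| $\ge4$ | $\varepsilon$ | $2$ | $d\gamma^{-1}$ |

**Contributions.**

1. *Reduction:* We introduce layered sampling, which reshapes the base distribution using the rankings of all earlier reward models. If each model has selection error $\eta$ on its own training distribution, four rounds give regret $\widetilde O(\eta)$. Keeping only the top-scoring responses cannot give this guarantee from pairwise labels in any fixed number of rounds.
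2. *Tradeoffs:* We prove matching lower bounds for every row of the table. They apply to all learners and all ways of choosing candidates.
3. *Design principles:* We derive the best choice of $N$ when labels are scarce and when candidates are scarce. In both cases it depends on the number of rounds.

## 2 Related work

**Best-of-$N$ Sampling and Win Rates.** Win rate against the base model is a standard measure for Best-of-$N$ policies (Gui et al., 2024; Beirami et al., 2025). Huang et al. (2025) study selection with an imperfect reward model under squared error. The closest result to ours is that of Sriraman and Block (2026), who give nearly matching win-rate bounds for a fixed reward model with pairwise error $\eta$. In our metric, their upper bound gives regret $\widetilde O(\sqrt\eta)$, which corresponds to $T=1$ and $N=2$. Our final selection step is their top-quantile rule, applied to a reshaped distribution.

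**Learning from Best-of-$N$ and Iterative Preference Data.** Pace et al. (2024) train reward models on the best and worst of $N$ candidates. Pukdee et al. (2026a,b) characterize what the Bradley–Terry objective learns from such comparisons. Hanneke et al. (2026) characterize learnability of binary rewards from non-adaptive candidate lists through a pairwise shattering dimension. Xiong et al. (2024) and Kim et al. (2026) prove benefits of iterative collection in parametric models. Dandapanthula et al. (2026) study how the labeling distribution affects regret after optimization. We assume only a finite VC dimension and determine the rate for each number of rounds.

**Comparisons in Rounds.** The parallel comparison model goes back to Valiant (1975), and a few rounds are known to suffice for randomized selection (Bollobás and Brightwell, 1990). Finding the best of $k$ items takes about $k^2$, $k^{4/3}$ and $k$ comparisons in one, two and three rounds (Braverman et al., 2016, 2019). Our learner must instead answer prompts on which it makes no comparisons, and both the exponents and the required number of rounds change. Our lower bound uses the familiar device of hidden layers revealed one round at a time (e.g., Balkanski and Singer, 2018), implemented within a class of constant VC dimension.

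## 3 Problem Setup

We use the latent-reward model of Pukdee et al. (2026b). The prompt space $\mathcal X$ and response space $\mathcal Y$ are finite, of arbitrary size. Prompts follow an unknown distribution $P_X$, and the base distribution $P_{\rm base}(\cdot\mid x)$ is known. The annotator follows a latent reward $r^*$ in a known class $\mathcal H$. All rewards are assumed to have no ties between distinct responses to a prompt.

**Definition 3.1 (Regret).** The regret of a policy $\pi$ is
$$
\operatorname{Reg}(\pi)=\Pr\big[r^*(x,y')>r^*(x,y)\big],\qquad x\sim P_X,\quad y\sim\pi(\cdot\mid x),\quad y'\sim P_{\rm base}(\cdot\mid x),
$$
where $y$ and $y'$ are independent given $x$.

The optimal policy has regret zero. Best-of-$M$ sampling with the true reward has regret at most $1/(M+1)$.

**Definition 3.2 (Pairwise Dimension).** The pairwise dimension of $\mathcal H$ is the VC dimension of the functions $(x,y,y')\mapsto\mathbf 1[r(x,y)>r(x,y')]$, $r\in\mathcal H$.

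For example, linear reward heads on $d$ fixed features have pairwise dimension at most $d$.

**Definition 3.3 (Minimax Regret).** A $T$-round learner receives at most $n$ independent prompts, in $T$ batches. For each prompt it submits a list of at most $N$ responses and is told which is best under $r^*$. Lists may depend on labels from earlier rounds only. The learner then outputs a policy $\hat\pi$. We define
$$
\mathcal R_T(n,N,d)=\sup_{\mathcal X,\mathcal Y,\mathcal H,P_{\rm base}}\ \inf_{\text{learner}}\ \sup_{P_X,\ r^*\in\mathcal H}\mathbb E\operatorname{Reg}(\hat\pi),
$$
where $\mathcal H$ ranges over classes of pairwise dimension at most $d$.

The learner keeps all the losing candidates, which costs no extra annotation. Remark 5.2 covers data in which only one is kept. Our rates use the functions
$$
\rho_1(\eta,N)=\frac{\eta^{1/2}}{N^{1/2}},\qquad \rho_2(\eta,N)=\frac{\eta^{2/3}}{N},\qquad \rho_3(\eta,N)=\frac{\eta^{6/7}}{N^{9/7}},\qquad \rho_T(\eta,N)=0\quad(T\ge4).
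$$

## 4 From Reward Accuracy to Win Rate

We first treat reward learning as a black box. To work with exact quantiles, attach an independent uniform tag in $[0,1]$ to each response. For a fixed prompt, let $P$ be the resulting base distribution on $\Omega=\mathcal Y\times[0,1]$. A reward $r$ orders $\Omega$ by score and then by tag; we write $\succ_r$ for this order. An *$r$-top set* is an upward-closed subset of $\Omega$. The tags ensure that top sets of every mass exist. They are discarded before a response is shown or returned.

### 4.1 Layered Sampling

**Definition 4.1 (Layered Sampling).** Fix $1\le T\le4$, $N\ge2$ and $\eta\in(0,1]$. Let $\tau$ be the largest power of two not exceeding $\eta/N$, and set
$$
\Lambda=\big(1+\log_2(1/\tau)\big)^{T-1},\qquad v_0=\frac1{8\Lambda^2N},\qquad v=\min\Big\{v_0,\ \frac{\eta}{N\rho_T(\eta,N)}\Big\},
$$
with $v=v_0$ when $T=4$. For each prompt, start from the partition $\mathcal C_0=\{\Omega\}$. In round $t=1,\dots,T$:

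1. Give every cell the same weight:
$$\mu_t=\frac1{|\mathcal C_{t-1}|}\sum_{C\in\mathcal C_{t-1}}P(\cdot\mid C).$$
2. Collect Best-of-$N$ labels on independent draws from $\mu_t$, and fit a reward model $r_t$.
3. Sort each cell by $r_t$. Cut a cell of mass $s>\tau$, from the bottom up, into layers of mass $s/2,s/4,\dots,\tau,\tau$. Leave cells of mass $\tau$ whole. The resulting cells form $\mathcal C_t$.

The output $\hat\pi$ is $\mu_T$ conditioned on an $r_T$-top set of $\mu_T$-mass $v$.

Each round is ordinary Best-of-$N$ collection from a reshaped base distribution. No region is discarded. In particular, the responses that $r_2$ likes best within a low layer of $r_1$ receive their own share of labels.

**Definition 4.2 (Selection Error).** Let $\operatorname{err}_t(x)$ be the probability that $r_t$ and $r^*$ select different winners among $N$ independent draws from $\mu_t(\cdot\mid x)$.

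Its average over prompts is the held-out error of the reward model in round $t$.

### 4.2 Coverage and Regret

The main step is to show that $\mu_T$ covers the truly best responses. If it gives little mass to a true top set, then that set must be very small under the base distribution.

**Lemma 4.3 (Coverage).** *Fix a prompt $x$ and a number $\delta\ge\eta$ such that $\operatorname{err}_t(x)\le\delta$ for all $t<T$. Every $r^*$-top set $U$ with $\mu_T(U)\le v$ satisfies*
$$
P(U)\le72\Lambda^3\max\{\delta/N,\ \varphi_T(\delta,v)\},
$$
*where*
$$
\varphi_1=v,\qquad \varphi_2=\frac{(\delta v)^{1/2}}{N},\qquad \varphi_3=\frac{(\delta v)^{3/4}}{N^{3/2}},\qquad \varphi_4=0 .
$$

The proof follows $U$ through nested cells of masses $1=s_0>s_1>s_2>\cdots$. Accuracy in round $t$ gives $N^2P(U)s_t\lesssim\delta s_{t-1}^2$, up to logarithms. A second inequality, $N^2s_1s_2\lesssim\delta$, comes from using $r_2$ to expose mistakes of $r_1$. This second inequality produces the exponent $6/7$ and makes four rounds sufficient.

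**Theorem 4.4 (Regret Bound).** *If $\mathbb E_x\operatorname{err}_t(x)\le\eta$ for $t=1,\dots,T$, then layered sampling satisfies*
$$
\operatorname{Reg}(\hat\pi)\le400\Lambda^3\big(\eta+\rho_T(\eta,N)\big).
$$

The theorem does not refer to $\mathcal H$ or to a training objective. It applies to Bradley–Terry training, misspecified models and noisy labels whenever the fitted models have selection error at most $\eta$ against $r^*$.

### 4.3 Keeping Only the Top

A natural alternative is *greedy filtering*. Fix fractions $v_1,\dots,v_T\in(0,1]$ and start from $\mu_1=P$. Obtain $\mu_{t+1}$ by conditioning $\mu_t$ on its $r_t$-top fraction $v_t$, and output $\mu_{T+1}$.

**Proposition 4.5 (Greedy Filtering).** *For every $T\ge1$, $N\ge2$, $\eta\in(0,1]$ and choice of fractions, there are an instance and reward models with $\mathbb E_x\operatorname{err}_t(x)\le\eta$ for all $t$ on which greedy filtering has regret at least $4^{-T-1}(\eta/N)^{T/(T+1)}$.*

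For fixed $N$, greedy filtering can thus guarantee exponents no better than $1/2,2/3,3/4,4/5,\dots$. Layered sampling attains $1/2,2/3,6/7,1$. Proofs for this section are in Appendix A.

## 5 Sample Complexity

### 5.1 Minimax Regret

Our main theorem shows that layered sampling is optimal up to logarithmic factors.

**Theorem 5.1 (Minimax Regret).** *There are universal constants $c,C>0$ such that for all $T\ge1$, $N\ge2$ and $n\ge d\ge1000$, with $\varepsilon=d/n$,*
$$
c\big(\varepsilon+\rho_T(\varepsilon,N)\big)\ \le\ \mathcal R_T(n,N,d)\ \le\ C(\log n)^{10}\big(\varepsilon+\rho_T(\varepsilon,N)\big).
$$
*Layered sampling attains the upper bound with any $r_t\in\mathcal H$ consistent with the labels of round $t$. The lower bound holds even if the learner knows $P_X$, chooses its prompts and batch sizes, and receives the full ranking of every list.*

The lower bound hides nested sets $S_1\supseteq\dots\supseteq S_T$ of increasingly good responses. Round $t$ can reveal $S_t$, but lists rarely contain the pair of responses needed to reveal $S_{t+1}$. On one unknown prompt, the responses in $S_T$ are the worst instead of the best. The learner discovers $S_T$ only in the last round, too late to find this exception. It must either give up the best responses or use them where they fail. The full proof is in Appendix B.

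**Remark 5.2 (Triplets).** The same rates hold, with a larger power of $\log n$, if the learner submits a distribution for each prompt and sees only the Best-vs-Random or Best-vs-Worst pair formed from $N$ hidden draws, collisions included (Appendix B.3). Once the sampling distribution can be shaped, the choice of rejected response does not affect the exponents.

### 5.2 Selecting $N$

**Label-Limited Regime.** For fixed $n$, increasing $N$ helps until $\rho_T(\varepsilon,N)\le\varepsilon$. This gives the thresholds in the introduction. Beyond them, the worst-case regret improves by at most logarithmic factors.

**Candidate-Limited Regime.** Suppose the budget is the number $G=nN$ of candidates shown to the annotator. Substituting $\varepsilon=dN/G$ and optimizing over $N$ gives regret
$$
(d/G)^{1/2},\qquad (d/G)^{3/4},\qquad (d/G)^{9/10},\qquad d/G
$$
for $T=1,2,3$ and $T\ge4$, up to logarithms. Pairs are optimal for one round and for four or more. With two or three rounds, fewer and longer lists do better.

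> **Design Principles** (for worst-case win rate, up to logarithmic factors).
>
> 1. With $n$ labels, take $N\approx n/d$ for one round, $(n/d)^{1/3}$ for two, and $(n/d)^{1/9}$ for three. With four rounds, pairs suffice.
> 2. With $G$ candidates, take $N\approx(G/d)^{1/4}$ for two rounds and $(G/d)^{1/10}$ for three. Otherwise, pairs suffice.
> 3. Between rounds, spread the sampling mass over the layers of all earlier reward models, including layers they scored poorly.

## 6 Conclusion and Future Work

We determined, up to logarithms, how labels, candidates and rounds trade off when Best-of-$N$ preference data is used to learn a policy. A single rule for reshaping the base distribution attains the tradeoff, and four rounds capture the whole benefit of interaction.

The results are worst-case over reward classes, and particular classes may need fewer rounds. We have not optimized the logarithmic factors or tested the method empirically. The algorithm uses exact base quantiles, and we do not charge for sampling from a cell, which can take up to $2N/\eta$ base draws in expectation by rejection. Accounting for this cost and finding matching lower bounds for noisy annotators remain open.

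## References

- Y. Bai et al. Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862, 2022.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. *ICML*, 2025.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- B. Bollobás and G. Brightwell. Parallel selection with high probability. *SIAM J. Discrete Math.*, 1990.
- M. Braverman, J. Mao, and Y. Peres. Sorted top-k in rounds. *COLT*, 2019.
- M. Braverman, J. Mao, and S. M. Weinberg. Parallel algorithms for select and partition with noisy comparisons. *STOC*, 2016.
- S. Dandapanthula et al. How to post-train on a surrogate: Envelope sampling mitigates reward hacking. arXiv:2610.11281, 2026.
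- L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.
- L. Gui, C. Gârbacea, and V. Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling. *NeurIPS*, 2024.
- S. Hanneke, H. Wang, and M. Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402, 2026.
- A. Huang et al. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.
- J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- A. Pace et al. West-of-N: Synthetic preferences for self-improving reward models. arXiv:2401.12086, 2024.
- R. Pukdee, M.-F. Balcan, and P. Ravikumar. What does preference learning recover from pairwise comparison data? arXiv:2602.10286, 2026a.
- R. Pukdee, M.-F. Balcan, and P. Ravikumar. Reward learning from Best-of-$N$ preference data: Targets, tradeoffs, and design principles. arXiv:2605.30619, 2026b.
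- V. Sriraman and A. Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.
- H. Touvron et al. Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288, 2023.
- L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
- W. Xiong et al. Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. *ICML*, 2024.

## A Proofs for Reward Accuracy and Win Rate

We fix a prompt and omit it from the notation. We write $\succ_*$ and $\succ_t$ for the orders of $r^*$ and $r_t$.

**Lemma A.1 (Domination).** *Let $t\le T$. Then $\nu\le\Lambda\mu_t$ as measures if $\nu=\mu_k$ with $k\le t$, or if $\nu=P(\cdot\mid D)$ for a nonempty union $D$ of cells of $\mathcal C_k$ with $k<t$. In particular, $P\le\Lambda\mu_t$.*

*Proof.* Each cell has at most $1+\log_2(1/\tau)$ children, so $|\mathcal C_{t-1}|\le\Lambda$. Thus $P(\cdot\mid C)\le\Lambda\mu_t$ for every $C\in\mathcal C_{t-1}$. Since the partitions are nested, each stated $\nu$ is a convex combination of these distributions. ∎

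The next lemma converts selection error into a bound on inverted pairs near the top of either order.

**Lemma A.2 (Inversions).** *Let $\nu\ll P$ be a distribution. Suppose rewards $a,b$ select different winners among $N$ independent draws from $\nu$ with probability at most $\delta$. Define*
$$
I(y)=\nu\{y':y\succ_a y'\text{ and }y'\succ_b y\}.
$$
*If $\nu\{y':y'\succ_a y\}\le1/N$ for all $y\in E$, then*
$$
N\int_E\min\{1,NI(y)\}\,d\nu(y)\le9\delta .
$$

*Proof.* For each $i$, consider the event that draw $i$ lies in $E$, wins under $a$, and loses to another draw under $b$. These $N$ events are disjoint, and each implies that the winners differ.

Given that draw $i$ equals $y\in E$, it wins under $a$ with probability at least $(1-1/N)^{N-1}\ge e^{-1}$. Conditional on this, each other draw independently beats $y$ under $b$ with probability at least $I(y)$. At least one does so with probability at least
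$$
1-e^{-(N-1)I(y)}\ge\tfrac12(1-e^{-1})\min\{1,NI(y)\}.
$$
The claim follows because $e^{-1}(1-e^{-1})/2>1/9$. ∎

### A.1 Proof of Lemma 4.3

Write $u=P(U)$. If $T=1$, then $u=\mu_1(U)\le v$. So let $T\ge2$. We may assume
$$
u>72\Lambda^3\delta/N. \tag{1}
$$

**Part 1: A chain of cells.** Choose $C_{T-1}\in\mathcal C_{T-1}$ with $P(U\cap C_{T-1})\ge u/\Lambda$. Let $C_t\in\mathcal C_t$ be the cell containing it, and write $s_t=P(C_t)$, so $s_0=1$. For $0\le t<T$,
$$
s_t\ge P(U\cap C_t)\ge u/\Lambda>\tau. \tag{2}
$$
For $1\le t<T$, the cell $C_t$ is therefore a layer of $C_{t-1}$ other than the top one. Let $A_t$ be the part of $C_{t-1}$ above $C_t$ under $r_t$. By construction, $A_t$ is a union of cells of $\mathcal C_t$ and $P(A_t)=s_t$.

Lemma A.1 and $\mu_T(U)\le v\le v_0$ give
$$
\mu_t(U)\le\frac1{8\Lambda N},\qquad P(U\mid A_t)\le\frac12. \tag{3}
$$
They also give $u/(\Lambda s_{T-1})\le P(U\mid C_{T-1})\le\Lambda v$, that is,
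$$
u\le\Lambda^2v\,s_{T-1}. \tag{4}
$$

**Part 2: One round.** We show that for $1\le t<T$,
$$
N^2u\,s_t\le18\Lambda^3\delta\,s_{t-1}^2. \tag{5}
$$
Apply Lemma A.2 with $\nu=\mu_t$, $(a,b)=(r^*,r_t)$ and $E=U\cap C_t$. Its hypothesis holds by (3), since $U$ is an $r^*$-top set.

Every $y\in E$ lies above $A_t\setminus U$ under $r^*$ and below it under $r_t$. From $\mu_t\ge P(\cdot\mid C_{t-1})/\Lambda$, (2) and (3), we get
$$
I(y)\ge\frac{s_t}{2\Lambda s_{t-1}},\qquad \mu_t(E)\ge\frac{u}{\Lambda^2s_{t-1}}.
$$
Hence
$$
\frac{Nu}{\Lambda^2s_{t-1}}\min\Big\{1,\frac{Ns_t}{2\Lambda s_{t-1}}\Big\}\le9\delta .
$$
By (1), the first factor exceeds $9\delta$. The minimum must therefore equal its second argument, which proves (5). Taking $t=1$ and using (1) also gives $s_1\le1/N$.

**Part 3: Two consecutive rounds.** For $T\ge3$ we show that
$$
N^2s_1s_2\le36\delta. \tag{6}
$$

First, we show that $r_2$ places $A_2$ near the top of $\mu_2$. In the application of Lemma A.2 above with $t=2$, we have $\mu_2(E)\ge u/\Lambda^2$. So some $y_0\in U\cap C_2$ satisfies
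$$
\min\{1,NI(y_0)\}\le\frac{9\Lambda^2\delta}{Nu}<\frac1{8\Lambda}.
$$
Any $y'\succ_2y_0$ either belongs to $U$ or is counted in $I(y_0)$. Every $y\in A_2$ satisfies $y\succ_2y_0$. With (3), this gives
$$
\mu_2\{y':y'\succ_2y\}\le\mu_2(U)+I(y_0)\le\frac1{4\Lambda N}\qquad\text{for all }y\in A_2. \tag{7}
$$
Since $P(\cdot\mid A_1)\le\Lambda\mu_2$, each $y\in A_2$ beats at least three quarters of the base mass of $A_1$ under $r_2$.

Second, we transfer this to $r^*$. Let
$$
B=\{y\in A_2: P(\{y':y'\succ_*y\}\mid A_1)>1/2\}.
$$
For $y\in B$, at least a quarter of the base mass of $A_1$ lies below $y$ under $r_2$ and above it under $r^*$. Apply Lemma A.2 with $\nu=\mu_2$, $(a,b)=(r_2,r^*)$ and $E=B$, as permitted by (7). Here $I(y)\ge1/(4\Lambda)$ and $\mu_2(B)\ge P(B)/\Lambda$. By (1) and (2),
$$
P(B)\le\frac{36\Lambda^2\delta}{N}<\frac{u}{2\Lambda}\le\frac{s_2}2 .
$$

Third, we count mistakes of $r_1$. For $y'\in A_1$, put $h(y')=P\{y\in A_2:y\succ_*y'\}$. Each point of $A_2\setminus B$ truly beats at least half of $A_1$, so Fubini's theorem gives
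$$
\int_{A_1}h\,dP\ge s_1s_2/4 .
$$
However, $r_1$ ranks all of $A_1$ above $A_2\subseteq C_1$. Apply Lemma A.2 with $\nu=\mu_1=P$, $(a,b)=(r_1,r^*)$ and $E=A_1$, which is an $r_1$-top set of mass $s_1\le1/N$. We have $I\ge h$ and $Nh\le Ns_2\le1$. Thus $N^2s_1s_2/4\le9\delta$, proving (6).

**Part 4: Combining the inequalities.** For $T=2$, (4) and (5) give $u^2\le18\Lambda^5\delta v/N^2$, which implies the claim.

For $T=3$, substitute $s_1\le36\delta/(N^2s_2)$ into (5) with $t=2$. This gives $us_2^3\le18\cdot36^2\Lambda^3\delta^3/N^6$. By (4),
$$
u^4\le\Lambda^6v^3\,us_2^3\le18\cdot36^2\,\Lambda^9\frac{(\delta v)^3}{N^6},
$$
which again implies the claim.

For $T=4$, (6) gives $s_2^2\le s_1s_2\le36\delta/N^2$. By (2) and (5) with $t=3$,
$$
\frac{N^2u^2}{\Lambda}\le N^2us_3\le\frac{648\Lambda^3\delta^2}{N^2}.
$$
Thus $u\le26\Lambda^2\delta/N^2$, contradicting (1). Hence $u\le72\Lambda^3\delta/N$ in this case. ∎

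### A.2 Proof of Theorem 4.4

Fix $x$ and let $\delta=\eta+\sum_{t<T}\operatorname{err}_t(x)$. Let $U$ and $\widehat U$ be top sets of $\mu_T$-mass $v$ under $r^*$ and $r_T$, respectively. Write $\mathbb E_U$ and $\mathbb E_{\widehat U}$ for averages under $\mu_T$ conditioned on these sets. Define
$$
q_*(y)=P\{y':y'\succ_*y\},\qquad q_T(y)=P\{y':y'\succ_Ty\}.
$$
The regret at $x$ is at most $\mathbb E_{\widehat U}q_*$.

Apply Lemma A.2 with $\nu=\mu_T$, $(a,b)=(r_T,r^*)$ and $E=\widehat U$, using $v\le1/N$. Since $P\le\Lambda\mu_T$, we have $q_*\le q_T+\Lambda I$. Also $I\le\min\{1,NI\}$. Therefore
$$
\mathbb E_{\widehat U}q_*\le\mathbb E_{\widehat U}q_T+\frac{9\Lambda\operatorname{err}_T(x)}{Nv}.
$$
Exchanging the two rewards gives
$$
\mathbb E_Uq_T\le\mathbb E_Uq_*+\frac{9\Lambda\operatorname{err}_T(x)}{Nv}.
$$
Among sets of $\mu_T$-mass $v$, the set $\widehat U$ minimizes the average of $q_T$, so $\mathbb E_{\widehat U}q_T\le\mathbb E_Uq_T$. Moreover, $q_*\le P(U)$ on $U$. Lemma 4.3 now yields
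$$
\mathbb E_{\widehat U}q_*\le72\Lambda^3\Big(\frac\delta N+\varphi_T(\delta,v)\Big)+\frac{18\Lambda\operatorname{err}_T(x)}{Nv}.
$$

We have $\mathbb E_x\delta\le4\eta$, and $\varphi_T$ is nonnegative, nondecreasing and concave in $\delta$. By Jensen's inequality,
$$
\operatorname{Reg}(\hat\pi)\le288\Lambda^3\Big(\frac\eta N+\varphi_T(\eta,v)\Big)+\frac{18\Lambda\eta}{Nv}.
$$
Write $\rho=\rho_T(\eta,N)$. For $T\le3$, direct substitution gives $\varphi_T(\eta,\eta/(N\rho))=\rho$. Hence for all $T\le4$, the choice of $v$ ensures
$$
\varphi_T(\eta,v)\le\rho,\qquad \frac{\eta}{Nv}\le8\Lambda^2\eta+\rho .
$$
Since $N\ge2$, the regret is at most $288\Lambda^3\eta+306\Lambda^3\rho$. ∎

### A.3 Proof of Proposition 4.5

Put $\beta=(\eta/N)^{1/(T+1)}$ and $s_t=v_1\cdots v_t$, with $s_0=1$. Take a uniform base distribution on at least $4/s_T$ responses.

Suppose every $v_t\ge\beta/4$. With exact reward models, the regret is at least $s_T/2-1/|\mathcal Y|\ge s_T/4\ge4^{-T-1}\beta^T$.

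Otherwise, fix $t$ with $v_t<\beta/4$. Use two prompts, of which a special one has probability $\beta^T$. On that prompt, let $B$ contain the $\lceil s_t|\mathcal Y|\rceil$ worst responses, so $s_t\le P(B)\le2s_t\le1/2$. Let $r_1,\dots,r_t$ move $B$ to the top on the special prompt and otherwise agree with $r^*$. Let the later models be exact.

For $k\le t$, an error requires the special prompt and a candidate in $B$. Since $\mu_k(B)\le2s_t/s_{k-1}\le2v_t$, the average error is at most $2Nv_t\beta^T\le\eta$. After round $t$, only responses in $B$ remain on the special prompt. The regret is therefore at least $\beta^T/2$. ∎

## B Proofs for Sample Complexity

### B.1 Upper Bound in Theorem 5.1

We may assume $T\le4$. We may also assume $N\le n$, since shorter lists are allowed and $\rho_T(\varepsilon,n)\le\varepsilon$. Run layered sampling with $m=\lfloor n/4\rfloor$ prompts per round.

We use the following bound of Blumer et al. (1989). If a family of sets has growth function $\Pi$ and $m\ge8/\eta$, then the probability that some member of measure greater than $\eta$ avoids $m$ independent samples is at most $2\Pi(2m)2^{-\eta m/2}$.

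Associate with $r\in\mathcal H$ the set of prompts and lists on which it selects the wrong winner. Membership is determined by at most $N$ pairwise comparisons with the true winner. Sauer's lemma gives $\Pi(2m)\le(2mN+1)^d$. Tags do not change this error event, because all rewards order copies of a response identically.

Conditional on earlier rounds, the samples of round $t$ are i.i.d. Take $\eta=C_1\varepsilon\log n$ for a sufficiently large universal $C_1$. If $\eta>1$, the claimed bound is trivial. Otherwise, with probability at least $1-4/n$, every consistent model in every round has average selection error at most $\eta$. Theorem 4.4 gives
$$
\mathbb E\operatorname{Reg}(\hat\pi)\le400\Lambda^3\big(\eta+\rho_T(\eta,N)\big)+4/n .
$$
Finally, $\Lambda^3=O(\log^9n)$ and $\rho_T(\eta,N)\le(\eta/\varepsilon)\rho_T(\varepsilon,N)$. ∎

### B.2 Lower Bound in Theorem 5.1

We allow the stronger learner described in the theorem. Set
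$$
b=\lfloor d/1000\rfloor,\qquad m=\lceil20n/b\rceil,\qquad L=40m .
$$
Then $L\ge800$ and $L=\Theta(1/\varepsilon)$. We construct $b$ disjoint blocks of $K$ prompts each, with independent random rewards on different blocks. The prompt and base distributions are uniform. We will show that every learner has expected regret at least $1/(50K)$.

Parts 1–5 treat $T\le3$ under the assumption $\rho_T(1/L,N)\ge1/L$. Part 6 proves a lower bound of order $1/L$ for every $T$, which covers the remaining cases.

**Part 1: Parameters.** Define
$$
(a_1,\dots,a_T)=\begin{cases}
\big((LN)^{1/2}\big),&T=1,\\
\big(L^{1/3}N,\ L^{1/3}\big),&T=2,\\
\big(L^{2/7}N^{3/7},\ L^{3/7}N^{8/7},\ L^{1/7}N^{-2/7}\big),&T=3.
\end{cases}
$$
These numbers satisfy
$$
\prod_ta_t=\frac1{\rho_T(1/L,N)}\le L,\qquad a_t^2a_{t+1}=LN^2\quad(t<T),\qquad a_T\prod_ta_t=LN .
$$
Each $a_t$ is at least $L^{1/9}$. For $a_3$, this follows because the product bound forces $N\le L^{1/9}$.

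By Bertrand's postulate, choose primes $p_t\in[a_t,2a_t]$, and put $K=\prod_tp_t$. Then $4\le K\le8/\rho_T(1/L,N)\le8L$, and
$$
\frac{N^2}{p_t^2p_{t+1}}\le\frac1L\quad(t<T),\qquad \frac{N}{Kp_T}\le\frac1L. \tag{8}
$$
Let $\mathcal Y=\{1,\dots,40K\}$. Since $|\mathcal Y|\le320L\le L^2\le p_t^{18}$, we can fix injections $\psi_t:\mathcal Y\to\mathbb F_{p_t}^{18}$.

**Part 2: Rewards on one block.** Choose independent uniform affine functions $h_t:\mathbb F_{p_t}^{18}\to\mathbb F_{p_t}$ and an independent uniform prompt $z$ in the block. Define
$$
Z_t=\{y:h_t(\psi_t(y))=0\},\qquad S_t=Z_1\cap\dots\cap Z_t,
$$
$$
R_t(y)=\sum_{i\le t}\mathbf 1[y\in S_i]+\frac{y}{|\mathcal Y|+1}.
$$
The true reward on the block is
$$
r^*(x,y)=R_T(y)-(T+1)\,\mathbf 1[x=z,\ y\in S_T].
$$
It has no ties. The set $S_T$ is at the bottom on prompt $z$ and at the top on every other prompt.

For fixed $t$, the events $\{y\in Z_t\}$ are pairwise independent with probability $1/p_t$. Thus $|S_T|$ has mean $40$ and variance at most $40$. By Chebyshev's inequality, $20\le|S_T|\le60$ with probability at least $0.9$. On that event,
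$$
\frac1{2K}\le P_{\rm base}(S_T)\le\frac12. \tag{9}
$$

Let $\mathcal H$ contain all rewards obtainable by choosing these parameters separately on each block. Zero sets of affine functions in dimension $18$ have VC dimension at most $19$, because any $20$ evaluation functionals are linearly dependent. Within a block, a comparison $(x,y,y')$ is determined by whether $x=z$ and by the memberships of $y,y'$ in the sets $Z_t$. By Sauer's lemma, $\ell$ comparisons admit at most $(\ell+1)(2\ell+1)^{57}$ patterns. This is less than $2^\ell$ at $\ell=1000$. The pairwise dimension of $\mathcal H$ is therefore at most $1000b\le d$.

**Part 3: A surrogate run.** Fix a block. Condition on the learner's randomness and the rewards of all other blocks. In the *surrogate run*, rank every list submitted to this block in round $t$ by $R_t$, and answer other lists truthfully. The lists of round $t$ then depend only on $h_1,\dots,h_{t-1}$. The final policy does not depend on $z$.

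The surrogate ranking of a round-$t$ list can differ from its true ranking in only two ways.

- We have $t<T$, and the list contains distinct $y,y'\in S_t$ with $y\in S_{t+1}$. Without such a pair, $R_t$ and $R_T$ rank the list identically. Given $h_1,\dots,h_{t-1}$, this has probability at most $N^2/(p_t^2p_{t+1})$.
- The prompt is $z$ and the list meets $S_T\subseteq Z_T$. Given $h_1,\dots,h_{t-1}$, this has probability at most $N/(Kp_T)$.

By (8), these probabilities sum to at most $2/L$. The event that the block's $j$-th list is submitted in round $t$ is determined by $h_1,\dots,h_{t-1}$. Summing over $t$, the probability that the $j$-th list exists and is answered incorrectly is at most $2/L$. Hence the first $m$ surrogate answers in the block are all correct except with probability $2m/L=0.05$.

If these answers are correct and the real run submits at most $m$ lists to the block, then induction over rounds shows that the two runs coincide.

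**Part 4: Regret of the surrogate policy.** Condition also on $h_1,\dots,h_T$ satisfying (9). The surrogate policy is now fixed, while $z$ remains uniform. Let $\alpha_x$ be the probability that this policy selects from $S_T$ on prompt $x$.

Suppose at least half the prompts have $\alpha_x\ge1/2$. With probability at least $1/2$, the prompt $z$ is among them. Its regret is then at least $1/4$, so the average regret on the block is at least $1/(4K)$.

Otherwise, for every $z$, at least $K/2-1\ge K/4$ prompts $x\ne z$ have $\alpha_x<1/2$. Each has regret at least $P_{\rm base}(S_T)/2\ge1/(4K)$. The average regret on the block is then at least $1/(16K)$.

Thus the surrogate policy has block regret at least $1/(16K)$ with probability at least $0.45$.

**Part 5: Averaging over blocks.** Let $n_i$ be the number of lists submitted to block $i$ in the real run. By Parts 3 and 4 and Markov's inequality, the real policy has regret at least $1/(16K)$ on that block with probability at least $0.4-\mathbb E n_i/m$. The average of $\mathbb E n_i/m$ over blocks is at most $n/(bm)\le0.05$. Therefore
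$$
\mathbb E\operatorname{Reg}(\hat\pi)\ge\frac{0.35}{16K}\ge\frac1{50K}\ge\frac{\rho_T(1/L,N)}{400}.
$$
Some fixed $r^*\in\mathcal H$ attains at least this expected regret. Since $L=\Theta(1/\varepsilon)$, the bound is of order $\rho_T(\varepsilon,N)$.

**Part 6: Any number of rounds.** Take $K=L$, $\mathcal Y=\{1,2\}$ and $S=\{2\}$. On each block, response $2$ is preferred except on one uniformly random prompt $z$, where response $1$ is preferred. This class has pairwise dimension at most $b$.

In the surrogate run for a block, always prefer response $2$. Each answer is wrong with probability at most $1/L$, whatever the number of rounds, and the output is independent of $z$. The set $S$ satisfies (9). The coupling in Part 3 and the arguments of Parts 4 and 5 therefore apply with $S$ in place of $S_T$. They give expected regret at least $1/(50L)$, which is of order $\varepsilon$.

Taking the larger of the two lower bounds completes the proof. ∎

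### B.3 Proof of Remark 5.2

In Best-vs-Random, $y^+$ is the best of the $N$ draws and $y^-$ is uniform among the others. In Best-vs-Worst, $y^-$ is the worst draw. Either pair can be simulated from a fully ranked list, so the lower bound applies.

For the upper bound, run the learner of Appendix B.1 with lists of length at most $k=\max\{2,\lfloor N/(2\ln n)\rfloor\}$, and submit the uniform distribution on each list.

If $k>2$, the hidden draws miss the best entry with probability at most $e^{-N/k}\le n^{-2}$. So $y^+$ is the correct label for all lists with probability at least $1-1/n$.

If $k=2$ and the entries differ, the event $y^+\ne y^-$ reveals their order. Its probability is $1-2^{1-N}$ under Best-vs-Worst and $\frac{N}{2(N-1)}(1-2^{1-N})$ under Best-vs-Random. Both are at least $1/2$, and neither depends on the list. Keep these lists, and keep lists with equal entries independently at the same rate. The retained lists are i.i.d. with the original distribution. By Hoeffding's inequality, at least a quarter survive in every round except with probability $e^{-\Omega(n)}$.

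In both cases the argument of Appendix B.1 applies with $k$ in place of $N$. Since $N/k=O(\log n)$, this increases $\rho_T$ by a factor of at most $O(\log^{9/7}n)$. ∎
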